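# Finite Representations for the Continuous Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) lets the data decide what form a representation takes. At the learning onset, two discrete letters describe Gaussian data as well as a continuous code does. However, an expansion around the onset cannot tell whether finitely many letters are ever exactly optimal beyond it. Here we show that they are, at every trade-off parameter $\beta\ge1$, for scalar channels with a positive density, a monotone likelihood ratio and a finite symmetrized divergence $J$ between two extreme inputs. Every optimal representation then has at most $\exp(\exp(C\beta J))$ letters, where $C$ is universal, whatever the source distribution and the sizes of the alphabets. For a bounded scalar signal with infinite support in Gaussian noise, the optimum is also unique and has no first-order transitions. Neither the ordering nor the finiteness of $J$ can be dropped. For scalar jointly Gaussian variables, no finite representation is optimal above the onset $\beta_c$. The best $k$-letter one matches the optimal loss through order $2k-1$ in $\beta-\beta_c$, and we compute the discrepancy at order $2k$.

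## 1 Information Bottleneck

A learner may summarize continuous data with a few categories or with a continuous coordinate. The information bottleneck [2] does not make this choice in advance. For a source $X$ and a target $Y$, it minimizes

$$L=I(Z;X)-\beta I(Z;Y)\tag{1}$$

over all encoders $q(z|x)$, where $Z\leftrightarrow X\leftrightarrow Y$ is a Markov chain and $Z$ takes values in any standard Borel space. Information is in nats.

Values of $Z$ with the same posterior $r_z=P_{X|Z=z}$ can be merged without changing either information. We therefore call each distinct posterior a *letter*, and we ignore null sets of letters.

Ngampruetikorn and Schwab [1] developed a perturbation theory around the learning onset $\beta_c$, above which optimal encoders are informative. They found that two letters capture the onset for Gaussian variables, although the known exact solution is continuous [3]. They suggested that discreteness may therefore come at no cost. This raises the question we address: *can finitely many letters remain exactly optimal once learning is under way?*

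For the Gaussian variables that prompted the question, they cannot, and we locate the order of perturbation theory at which $k$ letters fail (Sec 5). For the noisy functional relationships that Ref [1] studies numerically, they can, and in fact every optimal encoder is finite at every $\beta$ (Sec 4). The latter fact follows from a cardinality bound that involves no alphabet size, which is our main result.

## 2 Letters Beyond the Learning Onset

Let $X$ take values in a Borel set $\mathcal X\subset\mathbb R$ with a least element $a$ and a greatest element $b$. Let $Y$ be real, with conditional density $p(y|x)$ with respect to a $\sigma$-finite measure $dy$. Either variable may be discrete or continuous.

We call the channel *ordered* if $p(y|x)>0$ everywhere and $p(y|x')/p(y|x)$ is nondecreasing in $y$ whenever $x<x'$. With $D$ the Kullback–Leibler divergence, define

$$J=\sup_{x,x'}\big(D[p(y|x)\|p(y|x')]+D[p(y|x')\|p(y|x)]\big).\tag{2}$$

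For an ordered channel the supremum is attained at the pair $a,b$ (Appendix A). Examples include Gaussian noise of variance $\sigma^2$, for which $J=(b-a)^2/\sigma^2$, and Poisson counts with mean in $[a,b]\subset(0,\infty)$, for which $J=(b-a)\ln(b/a)$.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every ordered channel with $J<\infty$, every source distribution on $\mathcal X$ and every $\beta\ge1$, the loss (1) has a minimizer, and every minimizer has at most*

$$\exp\big(\exp(C\beta J)\big)$$

*letters. If $\beta J<4$, it has one letter.*

The IB frontier is concave. An encoder that is optimal at a fixed positive rate and retains less than $I(X;Y)$ therefore minimizes Eq (1) for some finite $\beta$, and is finite as well.

### 2.1 The onset equation

For a distribution $r$ on $\mathcal X$, write $r(y)=\int p(y|x)\,r(dx)$. For a function $g$ of $y$, write $Wg(x)=\int p(y|x)g(y)\,dy$. We work in the Banach space of functions of bounded variation on $\mathcal X$, modulo constants, with the total variation norm $\|\cdot\|$.

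Fix a distribution $m$ on $\mathcal X$. For real $\phi$, let $r_\phi$ be the distribution proportional to $e^\phi m$, and set

$$T\phi=\beta\,W\ln\frac{r_\phi(y)}{m(y)}.\tag{3}$$

At a fixed point of $T$, the distribution $r=r_\phi$ satisfies

$$r(dx)\propto m(dx)\,e^{-\beta\left(D[p(y|x)\|r(y)]-D[p(y|x)\|m(y)]\right)}.\tag{4}$$

When $m$ is the source and $\beta=\beta_c$, this is, up to normalization, the equation for the perturbative encoder in Ref [1]. We call a fixed point *stable* if, for $X\sim r_\phi$ and all bounded $h$,

$$\beta\operatorname{Var}\big(\mathbb E[h(X)|Y]\big)\le\operatorname{Var}\big(h(X)\big).\tag{5}$$

This says that the Hessian $K(x,x')$ of Ref [1], computed for the source $r_\phi$, is positive semidefinite.

The onset equation governs the solution at every $\beta$, once the source is replaced by one of the letters.

**Lemma 1.** *Under the hypotheses of Theorem 1, a minimizer exists. For any minimizer, one can choose a letter $m$ such that almost every letter is $r_\phi$ for a stable fixed point $\phi$ of $T$.*

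We prove this in Appendix A. Theorem 1 then follows from a bound on the degeneracy of the onset equation.

**Proposition 1.** *For an ordered channel with $J<\infty$, any $m$ and any $\beta\ge1$, the map $T$ has at most $\exp(\exp(C\beta J))$ stable fixed points. If $\beta J<4$, it has only one fixed point.*

## 3 Counting Theory

The idea is that the order leaves only one direction along which fixed points can accumulate. We construct an analytic curve in that direction, on which the fixed points are the zeros of a scalar function. The curve is monotone, so it cannot close up, and it must leave the bounded region that contains all fixed points. The scalar function is therefore not small everywhere, which limits its number of zeros.

Put $B=\beta J\ge J$. The symbol $C$ denotes universal constants that may change from line to line. Write $f\preceq g$ if $g-f$ is nondecreasing.

On the cone $h\succeq0$ we have $\|h\|=h(b)-h(a)$, so the norm is additive and monotone there. Every real $h$ is a difference of two elements of the cone whose norms sum to $\|h\|$. Operator bounds on the cone thus extend to real functions, and to complex functions with a factor of two. An *upper set* is a set $U\subset\mathcal X$ with $1_U\succeq0$.

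The derivative of $T$ at a real $\phi$ is

$$A_\phi h=\beta\,W\,\mathbb E_\phi[h(X)|y],\tag{6}$$

where $\mathbb E_\phi$ refers to the input distribution $r_\phi$. Appendix B proves the following estimates, in which $\operatorname{osc}h=\sup h-\inf h$.

**Lemma 2.** *There is a nondecreasing function $u$ with $u(b)-u(a)=J$ such that, for all real $\phi,\phi',h$,*

$$|T\phi(x)-T\phi(x')|\le\beta|u(x)-u(x')|,\qquad\text{hence }\|T\phi\|\le B,\tag{7}$$

$$\|A_\phi h\|\le\tfrac B4\operatorname{osc}h,\qquad\|T\phi-T\phi'\|\le\tfrac B4\operatorname{osc}(\phi-\phi').\tag{8}$$

*The map $T$ extends holomorphically to the complex ball of radius $1/2$ about each real $\phi$, and its derivative satisfies*

$$\|T'(\phi+h)-A_\phi\|\le CB\|h\|\qquad\text{for complex }\|h\|\le\tfrac14.\tag{9}$$

*If $B\ge4$, $\phi$ is real with $\|\phi\|\le2B$, $h\succeq0$, and $U,V$ are upper sets, then*

$$0\preceq e^{-4B}A_0h\preceq A_\phi h\preceq e^{4B}A_0h,\tag{10}$$

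$$A_01_U\succeq e^{-B}\,m(U)m(U^c)\,A_01_V,\tag{11}$$

$$\|A_\phi1_U\|\le\tfrac12+e^{CB}\,m(U)m(U^c).\tag{12}$$

If $B<4$, Eq (8) makes $T$ a contraction, which proves the last claim of Proposition 1. From now on $B\ge4$.

We first count the fixed points near a given stable one, $\phi_*$. Replacing $m$ by $r_{\phi_*}$ replaces $T$ by $T(\phi_*+\cdot)-\phi_*$, so we may assume $\phi_*=0$.

### 3.1 Linear theory

Every $h\succeq0$ is a superposition of indicators of upper sets, $h=\int_0^{\|h\|}1_{\{h-h(a)>t\}}\,dt$, modulo constants.

Suppose that $\|A_01_V\|\le3/4$ for all upper sets $V$. Then $A_0$ has norm at most $3/4$ on real functions. By Eq (9), the origin is the only fixed point within distance $1/(CB)$, and the local count is finished.

Otherwise, choose an upper set $V$ with $\|A_01_V\|>3/4$. Equation (12) gives $m(V)m(V^c)\ge e^{-CB}$. Define

$$\xi=\frac{A_01_V}{\|A_01_V\|},\qquad\omega(h)=\tfrac34e^{-5B}\iint_{x<x'}\big(h(x')-h(x)\big)\,m(dx)\,m(dx').$$

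Then $\xi\succeq0$, $\|\xi\|=1$ and $|\omega(h)|\le\|h\|$. Also $\omega(1_U)=\frac34e^{-5B}m(U)m(U^c)$.

Apply Eq (11) as stated and with $U$ and $V$ exchanged, and use $\|A_01_V\|\le B/4$. Together with Eqs (10) and (12) and superposition, this gives a constant $M\le e^{CB}$ such that

$$\omega(h)\,\xi\preceq A_\phi h\preceq M\|h\|\,\xi,\qquad\|A_\phi h\|\le\tfrac12\|h\|+M\omega(h)\tag{13}$$

for all $h\succeq0$ and real $\|\phi\|\le2B$. In particular, the operator

$$R_\phi h=A_\phi h-\omega(h)\xi$$

satisfies $0\preceq R_\phi h\preceq A_\phi h$ on the cone.

Call a real $\phi$ *admissible* if $\|\phi\|\le B+1$, the series $v=\sum_{n\ge0}R_\phi^n\xi$ converges in norm, and $\omega(v)\le2$. At an admissible point, $v\preceq\xi+A_\phi v$, so Eq (13) gives

$$\sum_n\|R_\phi^n\xi\|=\|v\|\le2+4M.$$

Equation (13) also gives $\|R_\phi^{n+1}\|\le2M\|R_\phi^n\xi\|$ on the complex space. Hence one constant $\Sigma\le e^{CB}$ satisfies

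$$\sum_{n\ge0}\|R_\phi^n\|\le\Sigma\qquad\text{at every admissible }\phi.\tag{14}$$

We now show that the origin is admissible. This is the only step that uses stability. Let $\alpha_n=\omega(A_0^n\xi)$ and $f_n=\omega(R_0^n\xi)$, so that $0\le f_n\le\alpha_n$.

By Eq (5), $A_0$ is a contraction on $L^2(m)$ modulo constants. Since $|\omega(h)|\le\operatorname{Var}_m(h)^{1/2}$, the sequence $\alpha_n$ is bounded. The identity $A_0^n-R_0^n=\sum_{j<n}A_0^j(A_0-R_0)R_0^{n-1-j}$ yields

$$\alpha_n=f_n+\sum_{j<n}\alpha_jf_{n-1-j}.$$

For $0<\zeta<1$, the generating functions thus satisfy $f(\zeta)=\alpha(\zeta)/(1+\zeta\alpha(\zeta))<1/\zeta$. Letting $\zeta\to1$ gives $\sum_nf_n\le1$.

Finally, Eq (13) gives $\|R_0^{n+1}\xi\|\le\frac12\|R_0^n\xi\|+Mf_n$. The series $v$ therefore converges at the origin, with $0\le\omega(v)\le1$.

### 3.2 Nonlinear theory

We relax the fixed-point equation in the direction $\xi$:

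$$\phi=T\phi+g\,\xi,\qquad g=t-\omega(\phi).\tag{15}$$

Every fixed point of $T$ solves Eq (15) with $t=\omega(\phi)$ and $g=0$.

Let an admissible $\phi_0$ solve Eq (15) at $t_0$. For $\phi=\phi_0+h$, the equation becomes

$$h=(1-R_{\phi_0})^{-1}\big[(t-t_0)\xi+T(\phi_0+h)-T\phi_0-A_{\phi_0}h\big].$$

By Eq (9), there is $\delta\in[e^{-CB},1/4]$, independent of $\phi_0$, such that $\|T'(\phi_0+h)-A_{\phi_0}\|\le1/(2\Sigma)$ for $\|h\|\le\delta$. Put $\eta=\delta/(2\Sigma)$.

For complex $|t-t_0|\le\eta$, the right side above is a $\frac12$-contraction of the ball $\|h\|\le\delta$ into itself. It has a unique fixed point there, which is holomorphic in $t$ and real for real $t$. We write $\phi(t)$ and $g(t)$ for the resulting solution.

For real $t$ in this disc, $\|R_{\phi(t)}-R_{\phi_0}\|\le1/(2\Sigma)$. Expanding the powers of $R_{\phi(t)}$ about $R_{\phi_0}$ and using Eq (14) gives $\sum_n\|R_{\phi(t)}^n\|\le2\Sigma$. Moreover $\|\phi(t)\|\le2B$, so $R_{\phi(t)}$ preserves the cone. Differentiating Eq (15), we obtain

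$$\phi'(t)=\sum_{n\ge0}R_{\phi(t)}^n\xi\succeq\xi,\qquad g'(t)=1-\omega(\phi'(t)).\tag{16}$$

Start at $\phi(0)=0$, where $g=0$ and $0\le g'\le1$, and increase $t$. As long as $|g|\le1$ and $|g'|\le1$, Eqs (7) and (15) give $\|\phi(t)\|\le B+1$, and Eq (16) gives $\omega(\phi'(t))\le2$. The point $\phi(t)$ is then admissible, and the curve continues for a further length $\eta$.

This cannot last. Equation (16) implies $\phi(t)\succeq t\xi$, so $t\le\|\phi(t)\|\le B+1$. There is thus a first time $\tau\in[0,B+1]$ at which

$$\max\big(|g(\tau)|,|g'(\tau)|\big)=1.$$

Every point of the curve on $[0,\tau]$ is admissible. The local solutions agree along the real axis, so $g$ is holomorphic on the complex $\eta$-neighborhood of $[0,\tau]$. There it satisfies $|g|\le1+\eta+\delta\le2$.

### 3.3 Counting the fixed points

For $t\in[0,\tau]$, let $G(t)$ be the maximum of $|g|/2$ on the disc of radius $\eta/4$ about $t$. We use three facts about $G$.

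- Cauchy's estimate gives $G(\tau)\ge\eta/8$.
- The three-circles theorem, with radii $\eta/4$, $\eta/2$ and $\eta$, gives $G(t')\le G(t)^{1/2}$ whenever $|t-t'|\le\eta/4$.
- If $g$ has $N$ zeros in $|t|\le\eta/4$, then $G(0)\le2^{-N}$. Indeed, each corresponding Blaschke factor for the disc of radius $\eta$ has modulus at most $8/17$ on $|t|\le\eta/4$.

Combining them,

$$N\le2^{\lceil4\tau/\eta\rceil}\log_2(8/\eta)\le\exp(e^{CB}).\tag{17}$$

A fixed point with $\|\phi\|\le\eta/4$ equals $\phi(t)$ for $t=\omega(\phi)$, by local uniqueness, and $g(t)=0$. So there are at most $N$ such points. In both cases of Sec 3.1, we have found a radius $\eta_0\ge e^{-CB}$, depending only on $B$, within which a stable fixed point has at most $\exp(e^{CB})$ fixed points.

To pass to a global count, note from Eq (7) that every fixed point is a $1$-Lipschitz function of $\beta u(x)$, which ranges over an interval of length $B$. By the usual grid covering, such functions fall into $\exp(C(1+B^2/\eta_0))$ classes, within each of which differences have oscillation at most $\eta_0/B$.

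By Eq (8), two fixed points in one class lie within $\eta_0$ of each other in norm. A class that contains a stable fixed point therefore contains at most $\exp(e^{CB})$ fixed points. Multiplying by the number of classes proves Proposition 1, and hence Theorem 1. ∎

## 4 Examples

**Noisy functional relationships.** Reference [1] considers targets $Y=f(X)+\sigma N$, with $N$ standard normal and independent of $X$. Here we can say more.

**Theorem 2.** *Let $f$ be real, measurable and bounded, and let $\sigma>0$ and $\beta\ge1$. Every optimal encoder has at most $\exp(\exp(C\beta(\operatorname{osc}f)^2/\sigma^2))$ letters. If the law of $f(X)$ has infinite support, the optimal letters and their probabilities are unique, and $I(Z;X)$ and $I(Z;Y)$ are continuous in $\beta$.*

*Proof.* Replacing $q(z|x)$ by its conditional average given $f(X)$ preserves $I(Z;Y)$ and lowers $I(Z;X)$ by $I(Z;X|f(X))$. Optimal encoders thus depend only on $f(X)$. We take $f(X)$ as the source, and Theorem 1 gives the bound.

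Time-sharing two optimal encoders gives another optimal encoder. Its finitely many letters have the form $r_i\propto e^{\phi_i}m$ with $\phi_i=T\phi_i$. Each $\phi_i$ is the Gaussian convolution of a function of at most linear growth, so it is entire.

Borel's theorem [4] states that $e^{\phi_1},\dots,e^{\phi_n}$ are linearly independent if the $\phi_i$ are entire and no difference $\phi_i-\phi_j$ with $i\ne j$ is constant. A linear relation among the $r_i$ would hold on the infinite compact support of $m$, and hence identically. The $r_i$ are therefore linearly independent. Both encoders express the source as a mixture of the $r_i$, so they coincide.

Continuity follows from uniqueness by the last paragraph of Appendix A. ∎

These models thus have no first-order transitions, at the onset or later.

**Growth of the alphabet.** Let $X$ be uniform on $[0,1]$ and $Y=X+\sigma N$, so that $J=\sigma^{-2}$, and let $\beta>1$. Suppose a letter has variance $v$. Linear estimation gives $\operatorname{Var}(\mathbb E[X|Y])\ge v^2/(v+\sigma^2)$, so Eq (5) forces $v\le\sigma^2/(\beta-1)$. Any $k$-letter representation of a uniform variable has mean squared error at least $1/(12k^2)$. Hence every optimal encoder has

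$$k\ge\sqrt{(\beta-1)J/12}.$$

The bound in Theorem 1 must therefore grow with $\beta J$.

**Unordered channels.** Let $X$ be uniform on the unit circle, and let $Y=X+\sigma N$ with $N$ standard normal in the plane. Here $J=4/\sigma^2$ is finite, yet no finite encoder is optimal above the onset.

Suppose one were, and time-share it with a rotated copy. The combined letters have the Gibbs form of Appendix A, whose derivation for a given encoder uses only that the divergences are bounded. The exponents are entire functions of the angle, so Borel's theorem again shows that the two encoders coincide. The finite set of letters is then invariant under all rotations. Each letter must be uniform, and the encoder is uninformative.

## 5 Finite Representations for Gaussian Variables

Let $X$ and $Y$ be standard normal with correlation $\rho\in(0,1)$. The likelihood ratio is monotone, but $J=\infty$. The onset is at $\beta_c=\rho^{-2}$ [3]. For $\beta>\beta_c$, put

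$$s=\frac{\beta-\beta_c}{\beta-1}.\tag{18}$$

Let $\Delta_k$ be the infimum of the loss over encoders with at most $k$ letters, minus the unrestricted minimum.

**Theorem 3.** *No finite encoder is optimal for any $\beta>\beta_c$. For fixed $\rho$ and $k\ge1$, as $\beta\downarrow\beta_c$,*

$$\Delta_k=(1+o(1))\,\frac{1-\beta_c^{\,1-2k}}{2\binom{2k}{k}}\left(\frac{\beta-\beta_c}{\beta_c-1}\right)^{2k}.\tag{19}$$

*Along any family of encoders with at most $k$ letters and excess loss $O(s^{2k})$, the medians of the letters divided by $\sqrt s$ converge to the nodes of the $k$-point Gauss–Hermite rule for $\mathcal N(0,1)$. Their probabilities converge to its weights.*

Each additional letter thus gains exactly two orders of perturbation theory. Two letters first fail at fourth order, where $\Delta_2\sim(1-\rho^6)s^4/12$. This explains why a second-order theory cannot distinguish them from the continuous solution. The proof is in Appendix C.

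## 6 Comparisons to Previous Works

The classical cardinality bound $|\mathcal X|+1$ comes from convexity [5]. It is tight for $|\mathcal X|\ge3$ [6] and improves to two for binary sources [7]. Hirche and Winter [8] obtained a bound in terms of $|\mathcal Y|$ by allowing an approximation error. None of these results gives an exact finite solution when both variables are continuous. Theorem 1 does, at the price of the order assumption. For small finite sources, the classical bound is much better.

Discreteness is familiar for amplitude-constrained channels [9] and in rate-distortion theory [10]. In such problems a letter is a real number, and the optimality condition supplies an analytic function whose zeros can be counted [11]. An IB letter is an entire distribution, and no such scalar function is given in advance. Section 3 constructs one from the order, and the circle example shows that analyticity alone is not enough.

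Several ingredients are borrowed. The self-consistent equations are from Ref [2], and the splitting condition (5) is the usual test for IB transitions [12]. The principle that order and analyticity together exclude arcs of fixed points appears in monotone dynamics [13]. Subtracting a rank-one minorant and using a renewal equation is standard for Markov chains [14]. Our contribution is to find this structure in the IB equations, with estimates uniform over sources and channels.

Gauss–Hermite rules have been used to approach Gaussian channel capacity with finite constellations [15]; see also Ref [16] on finite Gaussian mixtures. There the mixture components are prescribed, whereas IB letters can change shape. We control this freedom through the stability of the logarithmic Sobolev inequality [17], whose proof also suggested our splitting of a perturbation into small and large parts.

## 7 Discussion & Outlook

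For ordered channels with finite $J$, discrete categories are a property of the exact IB solution, and a single number, $\beta J$, limits how many appear. Gaussian variables, the standard solvable model, behave differently from every such channel.

We do not know the true growth of the alphabet. Our lower bound is of order $\sqrt{\beta J}$ for $\beta\ge2$, while our upper bound is doubly exponential. Theorem 1 also leaves out channels with $J=\infty$, including the binary classification examples of Ref [1]. For unbounded signals in Gaussian noise, it would be interesting to know whether a continuum of optimal letters requires the signal to have an independent Gaussian component.

## Appendix A. Optimal encoders

**Ordered channels.** Put $\ell(y)=\ln[p(y|b)/p(y|a)]$. Call $g(y)$ *$c$-Lipschitz* if $|g(y')-g(y)|\le c|\ell(y')-\ell(y)|$.

For $y<y'$, the function $\lambda(x)=\ln[p(y'|x)/p(y|x)]$ is nondecreasing, with oscillation $\ell(y')-\ell(y)$. For every distribution $r$, the number $\ln[r(y')/r(y)]$ lies between $\lambda(a)$ and $\lambda(b)$. Consequently,

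$$\ln[r(y)/m(y)]\ \text{ is 1-Lipschitz for all distributions }r,m.\tag{A1}$$

The laws $p(\cdot|x)$ increase stochastically with $x$, so $W$ preserves monotonicity. Since $\mathbb E[\ell_-|b]\le1/e$ and $\mathbb E[\ell_+|a]\le1/e$, we also have

$$W|\ell|\le\mathbb E[\ell_+|b]+\mathbb E[\ell_-|a]\le J+1.$$

Set $u=W\ell$. Coupling the outputs for $x$ and $x'$ monotonically shows that, for real or complex $c$-Lipschitz $g$,

$$|Wg(x')-Wg(x)|\le c\,|u(x')-u(x)|.\tag{A2}$$

Taking $g=\ln[p(y|x')/p(y|x)]$ shows that the supremum in Eq (2) equals $u(b)-u(a)$. By convexity, $D[r(y)\|m(y)]\le J$ for all $r,m$.

**Existence and Gibbs form.** Let $p$ be the source. Let $\Psi$ be the set of real $1$-Lipschitz functions $\psi$ with

$$\int e^{\psi}p(y)\,dy\le1,\qquad\int\psi\,p(y)\,dy\ge-J.$$

They satisfy $|\psi|\le|\ell|+2J+1$. By the Arzelà–Ascoli theorem, Fatou's lemma and dominated convergence, $\Psi$ is compact and metrizable under pointwise convergence. The values $W\psi(x)$ are uniformly bounded and continuous in $\psi$.

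For a probability measure $\nu$ on $\Psi$, define

$$\mathcal Z_\nu(x)=\int e^{\beta W\psi(x)}\nu(d\psi),\qquad\mathcal F(\nu,\beta)=-\mathbb E\ln\mathcal Z_\nu(X).$$

The Gibbs encoder $\tilde q(d\psi|x)=e^{\beta W\psi(x)}\nu(d\psi)/\mathcal Z_\nu(x)$ has loss at most $\mathcal F(\nu,\beta)$. This follows from the variational bounds $I(Z;X)\le\mathbb E D[\tilde q(\cdot|X)\|\nu]$ and $I(Z;Y)\ge\mathbb E\psi(Y)$.

Conversely, take any encoder $q$ with $I(Z;X)<\infty$. Put $\psi_z=\ln[r_z(y)/p(y)]\in\Psi$, and let $\nu$ be the law of $\psi_Z$. With $\tilde q(dz|x)=e^{\beta W\psi_z(x)}q(dz)/\mathcal Z_\nu(x)$, we have

$$L=\mathcal F(\nu,\beta)+\mathbb E D[q(\cdot|X)\|\tilde q(\cdot|X)].$$

The continuous function $\mathcal F(\cdot,\beta)$ attains its minimum. Hence optimal encoders exist, and each one satisfies $q=\tilde q$. Thus, almost surely,

$$r_z(dx)=e^{\beta W\psi_z(x)}\,p(dx)/\mathcal Z_\nu(x).$$

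Choose one such letter $m=r_{z_0}$. Then $r_z=r_\phi$ with $\phi=\beta W(\psi_z-\psi_{z_0})=T\phi$.

**Stability.** Fix a bounded $h$ and a measurable set $E$ of letters. For $z\in E$, append a sign to $Z$ with probabilities $\frac12\big(1\pm\epsilon(h(x)-\int h\,dr_z)\big)$. The loss changes by

$$\frac{\epsilon^2}2\int_E\Big(\operatorname{Var}_{r_z}h-\beta\operatorname{Var}_{r_z}\mathbb E[h|Y]\Big)q(dz)+O(\epsilon^4).$$

Optimality gives Eq (5) for this $h$ and almost every $z$. Apply this to a countable family dense in $L^2(p)$. Each $r_z$ has a bounded density with respect to $p$, so Eq (5) follows for all $h$. This proves Lemma 1.

**Continuity.** At a minimizer of $\mathcal F$, both variational bounds are equalities, so $I(Z;Y)=-\partial_\beta\mathcal F(\nu,\beta)$. Both $\mathcal F$ and $\partial_\beta\mathcal F$ are jointly continuous. If $\beta_n\to\beta$, every limit point of the corresponding minimizers therefore minimizes $\mathcal F(\cdot,\beta)$, and the informations converge along that subsequence. When the optimal encoder is unique, this proves continuity.

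## Appendix B. Estimates for the onset equation

**Equations (7)–(9).** Equation (7) follows from Eqs (A1) and (A2).

For $y<y'$, the posterior of $X$ given $y'$ is the posterior given $y$ tilted by $e^\lambda$. Along the tilts $e^{t\lambda}$, the mean of $h$ has derivative $\operatorname{Cov}(h,\lambda)$. So $\mathbb E_\phi[h|y]$ is $\frac14\operatorname{osc}h$-Lipschitz for real $h$, and $\frac12\sup|h|$-Lipschitz for complex $h$. The first bound and Eq (A2) give the estimate for $A_\phi$ in Eq (8). Integrating along a segment gives the estimate for $T$.

For complex $h$ with $h(a)=0$ and $\|h\|\le1/2$, define

$$T(\phi+h)=T\phi+\beta W\ln\mathbb E_\phi[e^h|y].$$

This agrees with Eq (3) for real $h$. Since $|e^h-1|<0.65$, the logarithm is $c$-Lipschitz with $c=0.325/0.35<1$. Hence $\|T(\phi+h)-T\phi\|\le B$.

The map is bounded in norm and holomorphic at each $x$. Finite sums of increments determine the norm, so the map is holomorphic into the Banach space. Cauchy's estimates give Eq (9).

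**Equation (10).** For $y<y'$, the increment $\mathbb E_\phi[h|y']-\mathbb E_\phi[h|y]$ equals

$$\frac{\displaystyle\iint_{x<x'}\big(h(x')-h(x)\big)\big[p(y|x)p(y'|x')-p(y'|x)p(y|x')\big]\,r_\phi(dx)\,r_\phi(dx')}{r_\phi(y)\,r_\phi(y')}.$$

The integrand is nonnegative for $h\succeq0$. Replace $r_\phi$ by $e^{\phi-\inf\phi}m$, which leaves the ratio unchanged. The numerator and the denominator are then each between $1$ and $e^{4B}$ times their values at $\phi=0$. Applying $W$, which preserves monotonicity, proves Eq (10).

**Equation (11).** Let $P_x(E)=\int p(y|x)\,m(E|y)\,dy$, so that $A_01_U(x)=\beta P_x(U)$. By Jensen's inequality,

$$\frac{dP_x}{dm}(x')=\int p(y|x')\frac{p(y|x)}{m(y)}\,dy\ge e^{D[p(y|x')\|m(y)]-D[p(y|x')\|p(y|x)]}\ge e^{-J}.$$

Now let $x<x'$, and let the set $E$ lie to the left of the set $F$. The composition formula for determinants [18] writes $P_x(E)P_{x'}(F)-P_x(F)P_{x'}(E)$ as

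$$\iint_{y<y'}\big[p(y|x)p(y'|x')-p(y'|x)p(y|x')\big]\big[m(E|y)m(F|y')-m(F|y)m(E|y')\big]dy\,dy'.$$

Both factors are nonnegative.

Put $d(U)=P_{x'}(U)-P_x(U)\ge0$. Any two upper sets are nested.

- If $U\subset V$, take $E=V\setminus U$ and $F=U$. This gives $P_x(V)\,d(U)\ge P_x(U)\,d(V)$.
- If $V\subset U$, take $E=U^c$ and $F=U\setminus V$. This gives $P_x(V^c)\,d(U)\ge P_x(U^c)\,d(V)$.

In both cases $d(U)\ge e^{-J}m(U)m(U^c)\,d(V)$, which proves Eq (11).

**Equation (12).** Let $k(y)=r_\phi(U|y)$. We may assume $0<r_\phi(U)<1$, since otherwise $A_\phi1_U$ is constant. By Eq (A1), $\ln k$ is a nonpositive $1$-Lipschitz function of $\ell$. Extend it to all real $\ell$ with the same properties, and let $k_0$ be the value of $k$ at $\ell=0$. Then

$$|k-k_0|\le\min\big(1,\,k_0(e^{|\ell|}-1)\big)\le|\ell|\Big(\frac1{2B}+k_0e^{2B}\Big),$$

where the last step separates $|\ell|\ge2B$ from $|\ell|<2B$. Since $\int|\ell|\,|p(y|b)-p(y|a)|\,dy=J$,

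$$\|A_\phi1_U\|=\beta\Big|\int(k-k_0)\big(p(y|b)-p(y|a)\big)dy\Big|\le\tfrac12+Be^{2B}k_0.$$

Jensen's inequality gives $r_\phi(U)\ge k_0\int e^{-|\ell|}r_\phi(y)\,dy\ge k_0e^{-J-1}$.

The same argument applies to $U^c$. Finally, $\min(r_\phi(U),r_\phi(U^c))\le2e^{2B}m(U)m(U^c)$, which proves Eq (12).

## Appendix C. Gaussian variables

Let $\gamma=\mathcal N(0,1)$ and $\gamma_\mu=\mathcal N(\mu,1-s)$. Let $h_n$ be the orthonormal Hermite polynomials for $\gamma$. Write $(a_z,w_z)_{z=1}^k$ for the Gauss–Hermite rule, the unique distribution with at most $k$ atoms that matches the first $2k-1$ moments of $\gamma$. It has exactly $k$ atoms.

Put $c_n=\sum_zw_zh_n(a_z)$. These numbers are bounded, by Cramér's inequality, and they vanish for $1\le n<2k$. Subtracting a multiple of $h_k^2$ from $h_{2k}$ to cancel the leading term shows that $c_{2k}=-\binom{2k}k^{-1/2}$.

**Excess loss.** For $r$ with finite entropy and variance, define

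$$\Gamma(r)=D[r\|\gamma_\mu]-\beta D[r(y)\|\gamma_\mu(y)].$$

Because $\beta\rho^2(1-s)=1-\rho^2s$, the moments of $r$ cancel. Thus $\Gamma$ does not depend on $\mu$. Up to a constant, it is $\beta$ times the entropy of $r(y)$ minus the entropy of $r$.

In coordinates that standardize $\gamma_\mu$ and its output, the channel acts on $f=dr/d\gamma_\mu$ as the Ornstein–Uhlenbeck operator $P=P_{t_*}$ with $e^{2t_*}=\beta$. In particular, $Ph_n=\beta^{-n/2}h_n$. Writing $\operatorname{Ent}f=\int f\ln f\,d\gamma$ and $\mathcal I(f)=\int f'^2/f\,d\gamma$,

$$\Gamma(r)=\operatorname{Ent}f-\beta\operatorname{Ent}Pf=\int_0^{t_*}e^{2t}\big(\mathcal I(P_tf)-2\operatorname{Ent}P_tf\big)dt\ge0.\tag{C1}$$

The encoder with letters $\gamma_\mu$ and $\mu\sim\mathcal N(0,s)$ has $\Gamma=0$. So the excess loss of any encoder is $\mathbb E\,\Gamma(r_Z)$.

**Stability.** Let $H^2(r,r')=\int(\sqrt{dr}-\sqrt{dr'})^2$. Corollary 1.2 of Ref [17] gives a universal $c>0$ such that, for probability densities $f$,

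$$\mathcal I(f)-2\operatorname{Ent}f\ge c\inf_{\theta,\kappa\in\mathbb R}\|\sqrt f-\kappa e^{\theta x}\|^2_{L^2(\gamma)}\ge\frac c2\inf_\mu H^2\big(f\gamma,\mathcal N(\mu,1)\big).$$

By Eq (C1) and data processing, $\inf_\mu H^2(r(y),\gamma_\mu(y))\le C\,\Gamma(r)/(\beta-1)$.

To transfer this bound to the input, use the Jensen–Shannon divergence $\mathrm{JS}$, which is within universal factors of $H^2$:

$$0\le\Gamma\Big(\frac{r+\gamma_\mu}2\Big)=\tfrac12\Gamma(r)-\mathrm{JS}(r,\gamma_\mu)+\beta\,\mathrm{JS}\big(r(y),\gamma_\mu(y)\big).$$

If $H(r,\gamma_\mu)$ is small, the median $\mu(r)$ is within $CH\sqrt{1-s}$ of $\mu$. Otherwise we use $H^2\le2$. In either case,

$$H^2(r,\gamma_{\mu(r)})\le\frac{C\beta}{\beta-1}\,\Gamma(r).\tag{C2}$$

Optimal letters are therefore translates of $\gamma_0$. A finite mixture of these has lighter tails than $\gamma$, so no finite encoder is optimal.

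**Upper bound.** From here on $s\to0$, and constants may depend on $k$ and $\rho$. Put $\gamma_z=\gamma_{\sqrt s\,a_z}$. Mehler's formula gives

$$g_s:=\sum_zw_z\frac{d\gamma_z}{d\gamma}=1+\sum_{n\ge2k}s^{n/2}c_nh_n.$$

Since $\|h_n\|_p\le(p-1)^{n/2}$, we have $g_s=1+c_{2k}s^kh_{2k}+O(s^{k+1/2})$ in $L^p(\gamma)$ for each fixed $p\ge2$. Also $1/g_s\le w_1^{-1}d\gamma/d\gamma_1$ is bounded in each $L^p(\gamma)$ for small $s$. Taylor expansion then gives

$$D[\gamma\|g_s\gamma]\sim\tfrac12c_{2k}^2s^{2k}.$$

Use the encoder $q(z|x)=w_z(d\gamma_z/d\gamma)(x)/g_s(x)$, with letter probabilities $\pi_z$. Compare its joint law with $w_z\gamma_z(dx)p(y|x)$. The chain rule on the input side and data processing on the output side give

$$\Delta_k\le D[\gamma\|g_s\gamma]-\beta D[\gamma\|g_{\rho^2s}\gamma]+(\beta-1)D[\pi\|w].$$

Furthermore,

$$\frac{\pi_z}{w_z}-1=\int\frac{(g_s-1)^2}{g_s}d\gamma+\int\Big(\frac1{g_s}-1\Big)\Big(\frac{d\gamma_z}{d\gamma}-1\Big)d\gamma=O(s^{k+1/2}).$$

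So $D[\pi\|w]=o(s^{2k})$. Since $\beta\rho^{4k}\to\beta_c^{1-2k}$, this proves the upper bound in Eq (19).

**Location of the letters.** Take any encoders with at most $k$ letters and excess loss $O(s^{2k})$. Let the letters be $r_z$, with probabilities $\pi_z$ and medians $\mu_z$. Because $|\mu_z|^n\le2\int|x|^ndr_z$, the mixture $\sum_z\pi_z\gamma_{\mu_z}$ has bounded moments of every order. Equation (C2) and the Cauchy–Schwarz inequality then give, for each polynomial $Q$,

$$\sum_z\pi_z\Big|\int Q\,d(r_z-\gamma_{\mu_z})\Big|=O(s^k).\tag{C3}$$

For $n\ge1$, the Hermite generating function gives

$$\sum_z\pi_z\int h_n\,d(r_z-\gamma_{\mu_z})=-s^{n/2}\sum_z\pi_zh_n(\mu_z/\sqrt s).\tag{C4}$$

Thus the distribution with atoms $\mu_z/\sqrt s$ and weights $\pi_z$ has a bounded moment of order $2k$, and its lower moments converge to those of $\gamma$. Every limit point is the Gauss–Hermite rule. After relabeling, $\pi_z\to w_z$ and $\mu_z/\sqrt s\to a_z$, as claimed.

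Let $v_z=dr_z/d\gamma_{\mu_z}-1$, in standardized coordinates. The change of coordinates alters the coefficients of $h_{2k}$ by $o(1)$. With the inner product of $L^2(\gamma)$, Eqs (C3) and (C4) give

$$\sum_z\pi_z\langle v_z,h_{2k}\rangle=-(c_{2k}+o(1))\,s^k.\tag{C5}$$

**Lower bound.** Fix a letter and write $v=v_z$. Since $\pi_z$ is bounded below, Eq (C2) gives $\int\min(v^2,|v|)\,d\gamma=O(s^{2k})$. Since $r_z\le\gamma/\pi_z$, the function $v$ is bounded in every fixed $L^p(\gamma)$ as $s\to0$.

Fix $\theta\in(0,1)$ and split $v=v_1+v_2$, where $v_1=v1_{\{|v|\le\theta\}}$. Then $\|v_1\|_2=O(s^k)$, with a constant independent of $\theta$, and $\|v_2\|_1=O_\theta(s^{2k})$. Interpolating with large $p$ gives

$$\|v_2\|_t=o(s^k)\ \text{ for }1\le t<2,\qquad\|v\|_2=O(s^{k-\epsilon})\ \text{ for every }\epsilon>0.$$

Hypercontractivity [19] states that $\|Pg\|_{p'}\le\|g\|_p$ whenever $p'-1\le\beta(p-1)$. With $p_0=\min(3,1+\beta_c)>2$, it follows that

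$$\|Pv_2\|_2\le\|v_2\|_{1+1/\beta_c}=o(s^k),\qquad\|Pv\|_{p_0}^{p_0}\le\|v\|_2^{p_0}=o(s^{2k}).$$

The function $(1+t)\ln(1+t)-t$ is nonnegative and at most $t^2/2+|t|^{p_0}$ on $t\ge-1$. It is at least $t^2/(2+2\theta)$ on $|t|\le\theta$. Hence

$$\Gamma(r_z)\ge\frac{\|v_1\|_2^2}{2(1+\theta)}-\frac\beta2\|Pv_1\|_2^2-o(s^{2k})\ge\frac12\sum_{n\ge0}(1-\beta^{1-n})\langle v_1,h_n\rangle^2-(C\theta+o(1))s^{2k}.$$

The $n=0$ term is $O_\theta(s^{4k})$ because $v$ has mean zero, and all other terms are nonnegative. Keep only $n=2k$. Hölder's inequality lets us replace $v_1$ by $v$ there, at a cost of $o(s^{2k})$.

Averaging over $z$ and applying Jensen's inequality to Eq (C5), we obtain

$$\sum_z\pi_z\Gamma(r_z)\ge\Big(\tfrac12(1-\beta_c^{1-2k})\,c_{2k}^2-C\theta-o(1)\Big)s^{2k}.$$

By the upper bound, this applies to encoders within $o(s^{2k})$ of the infimum $\Delta_k$. Letting $s\to0$ and then $\theta\to0$ completes the proof of Theorem 3. ∎
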